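\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eqdef}{\mathrel{:=}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tup}{\boldsymbol\alpha}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hspace*{\fill}$\square$}
\begin{document}
\title{Minimum-Bit Lempel--Ziv Parsing with Repeat Offsets: Algorithms and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zstandard, LZMA, and related LZ77 formats cache the $k$ most recently
used offsets and let a match reuse one of them cheaply. The cost of a
phrase then depends on earlier phrases, and the known near-linear
algorithms for minimum-bit parsing no longer apply. We study this problem
for fixed $k$, a move-to-front cache, uncapped match lengths, and static
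monotone prices that are logarithmic up to lower-order terms. An optimal
parse of $n$ symbols can be found in $O(n^{k+1}\log^2n)$ time. Under the
Strong Exponential Time Hypothesis (SETH), the exponent $k+1$ is optimal
for every $k\ge1$, already on four letters. For every $c>1$, time $O(n^c)$
suffices for the approximation ratio $1+(k+1)/(c-1)+o(1)$. Under the Gap
Exponential Time Hypothesis, the best ratio in that time is
$\Theta(1+k/c)$ for all $c\ge2$. We also separate one cached offset from
two. For $k=1$ and every $\gamma>0$, near-linear time suffices to lose at
most $\gamma\log n$ bits per token against every parse. For $k\ge2$, SETH
rules out this guarantee in time $O(n^{k-\delta})$ once $\gamma$ is small
enough in terms of $\delta>0$ and the format.
\end{abstract}

\begin{IEEEkeywords}
LZ77, optimal parsing, repeat offsets, approximation algorithms,
fine-grained complexity.
\end{IEEEkeywords}

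\section{Introduction}
An LZ77 encoder~\cite{LZ77} describes its input by literals and matches,
where a match gives a length and an offset back to an earlier copy. The
encoder is free to choose among many such descriptions. If every token has
a price of its own, the cheapest description is a shortest path, and for
the usual integer codes it can be found in near-linear time~\cite{FNV}.
Wu~\cite[App.~C]{Wu} obtained such an algorithm for formats whose window
depends on the match length, and noted that it does not cover
repeat-offset caches. These caches are standard in current formats. The
decoder remembers the last $k$ offsets, and a match may name one of them
in place of a new offset. Zstandard has $k=3$~\cite{Zstd}, while LZMA and
WZIP have $k=4$~\cite{LZMA,WuCodecs}. Their strongest parsers keep one or
a few cache states per position and discard the
others~\cite[Sec.~5]{WuCodecs}.

Discarding states is unsafe. In \texttt{abcdXefghabcdYabcdZefgh}, the third
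\texttt{abcd} can be copied at offset 5 or at offset 14. The smaller
offset may be cheaper, but only the larger one can be reused for
\texttt{efgh}. An optimal parse therefore need not be optimal on its
prefixes. How much time does optimal parsing then require, and how close
to the optimum can a fast encoder come?

We address these questions for every format with fixed $k$ and the static
prices of Section~\ref{sec:model}. The algorithms are unconditional. The
lower bounds assume the Strong Exponential Time Hypothesis (SETH) or the
Gap Exponential Time Hypothesis (Gap-ETH), and use at most four letters.
\begin{enumerate}
\item \emph{The exact exponent} (Theorems~\ref{thm:exact}
and~\ref{thm:exact-lower}). Optimal parsing takes $O(n^{k+1}\log^2n)$
time. Under SETH, even the optimal cost cannot be computed in time
$O(n^{k+1-\delta})$ for any $\delta>0$. Each cached offset thus costs a
full factor of $n$.
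\item \emph{The trade-off between time and compression}
(Theorems~\ref{thm:approx} and~\ref{thm:approx-lower}). For $c>1$, time
$O(n^c)$ suffices for the ratio $1+(k+1)/(c-1)+o(1)$. Under Gap-ETH, every
algorithm with this running time has ratio $\Omega(k/c)$. For $c\ge2$ the
bounds agree up to an absolute constant.
\item \emph{One offset against two} (Theorems~\ref{thm:one}
and~\ref{thm:two}). Ignoring the cache loses at most $(1+o(1))\log n$ bits
per token. For $k=1$, the loss can be reduced to $\gamma\log n$ in
near-linear time, for any $\gamma>0$, and to $O(\log\log n)$ in time
$O(n^{1+\delta})$. For $k\ge2$, under SETH, every $O(n^{k-\delta})$-time
parser loses $\Omega(\log n)$ bits per token against some parse of some
input.
\item \emph{Length-dependent windows} (Proposition~\ref{prop:windows}).
The exact algorithm allows every nondecreasing window schedule. The lower
bounds persist if the full window starts at length $O(\log n)$. If it
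starts at a constant length, the approximation algorithms carry over at a
further $O(1)$ bits per match.
\end{enumerate}

For format design, the results show that a feature which is almost free
for the decoder sets the exponent of optimal encoding. They are worst-case
and asymptotic. Deployed formats also have length caps, adaptive prices,
and special cache rules, which our model omits.

\emph{Related work.} The closest results are the cache-free algorithms
of~\cite{FNV,Wu}. Kosolobov~\cite{Kos} compares greedy and optimal parses,
also without a cache. Dynamic programming over the cached offset is
folklore, and is used for $k=1$ in the ZX0 compressor~\cite{ZX0};
Theorem~\ref{thm:exact} is the natural extension. We know of no earlier
lower bound, or faster constant-factor approximation, for parsing with a
cache. The known hardness results for LZ-End and bounded-access
parsing~\cite{LZEnd,BLZ} concern restrictions on the source of a copy.

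Our algorithm for $k=1$ adapts the mismatch-correction technique of Cole,
Gottlieb, and Lewenstein~\cite{CGL}, which was applied to common
substrings with mismatches in~\cite{TAA,CCI}. That problem is SETH-hard
for logarithmically many mismatches~\cite{KRS}. The reduction from
satisfiability to orthogonal vectors is due to Williams~\cite{Wil}.
Tabulating short messages to create a gap~\cite{ARW}, and grouping clauses
to obtain pairwise consistency tests~\cite{CCK}, are established ideas.
The main obstacle here is that a parser may copy from any earlier place,
including gadgets that were not meant as sources. A similar obstacle
separates monochromatic from bichromatic closest pair~\cite{KM}. We remove
it by a different method, based on residues and on the price of lengths.

\emph{Organization.} After the definitions in Section~\ref{sec:model},
Section~\ref{sec:alg} presents the algorithms. Sections~\ref{sec:seth}
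and~\ref{sec:gap} give the lower bounds under SETH and Gap-ETH, and
Section~\ref{sec:windows} adds window schedules. The appendix proves the
embedding theorem behind the SETH bounds.

\section{Parsing Model and Hypotheses}
\label{sec:model}
This section defines the formats and states the two hypotheses.
Logarithms are binary, and $\tO$ hides powers of $\log n$.

\emph{Tokens and the cache.} The input is $x=x_1^n$ over a fixed alphabet.
A match of length $\ell\ge1$ and offset $d$ is valid at position $i$ if
$1\le d<i$ and $x_{i+p}=x_{i+p-d}$ for $0\le p<\ell$. The cache is a list
of at most $k$ \emph{entries}, each holding an offset, and is initially
empty. A parse consists of three kinds of tokens. A \emph{literal} codes
one symbol. A \emph{new match} states its offset and \emph{pushes} a fresh
entry onto the front of the list, dropping the last entry on overflow. A
\emph{repeat match} uses a cached entry and moves it to the front. A push
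counts as a use, and different entries may hold equal offsets. Hence an
entry stays cached exactly as long as fewer than $k$ other entries have
been used since its last use.

\emph{Prices.} A literal costs $b$ bits, a repeat match $a(\ell)$ bits,
and a new match $a(\ell)+g(d)$ bits. Prices are positive integers,
computable in time $(\log n)^{O(1)}$, and $a$ and $g$ are nondecreasing.
Only $g$ may depend on $n$. We require the Kraft inequalities
\begin{equation}
 2^{-b}+(k+1)\sum_{\ell\ge1}2^{-a(\ell)}\le1,\qquad
 \sum_{d\le n}2^{-g(d)}\le1,
 \label{eq:kraft}
\end{equation}
which imply $a(\ell)\ge\log\ell$ and $g(d)\ge\log d$, and the bounds
\begin{equation}
 a(\ell)\le\log\ell+O(\log\log(\ell+3)),\qquad
 B\eqdef g(n)\le(1+o(1))\log n.
 \label{eq:prices}
\end{equation}
For example, lengths may use the Elias delta code after a constant-size
selector, and offsets may use that code or a fixed-width field. A
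\emph{format} is a choice of $k,b,a,g$. Constants may depend on the format
unless we call them absolute.

\emph{Notation.} A parse $\pi$ has cost $C(\pi)$ and $z(\pi)$ tokens,
literals included. The minimum cost is $C^*(x)$. Let $f(v)$ be the least
cost of dividing $v$ symbols into literals and repeat matches when every
match is allowed. An optimal division has at most $a(v)$ parts, one of
which has length at least $v/a(v)$. Thus
\begin{equation}
 \log v-\log a(v)\le f(v)\le a(v).
 \label{eq:f}
\end{equation}
We work on a word RAM. After linear preprocessing, the longest common
prefix (lcp) of two suffixes of $x$ is available in constant
time~\cite{Gus}.

\emph{Hypotheses.} In the $h$-OV problem we are given $h$ lists of $M$
binary vectors. We must decide whether one vector can be chosen from each
list so that no coordinate equals one in all of them. We use
SETH~\cite{IP,IPZ} only through this standard
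consequence~\cite{Wil,VW}: for all $h\ge2$ and $\delta>0$ there is $c_0$
such that $h$-OV in dimension $\lceil c_0\log M\rceil$ has no
$O(M^{h-\delta})$-time algorithm.

We use Gap-ETH~\cite{Din,MR} in its bounded-occurrence form, which follows
by the reduction of~\cite{PY}. There are absolute constants
$\delta_0,\beta\in(0,1)$ and $D$ with the following property. For 3-CNF
formulas with $v$ clauses and at most $D$ occurrences of each variable, no
$O(2^{\delta_0v})$-time algorithm distinguishes satisfiable formulas from
those in which every assignment violates at least $\beta v$ clauses.

\section{What Can Be Computed: Exact and Approximate Parsing}
\label{sec:alg}
We begin with the exact algorithm. We then show how to cut a parse into
independent blocks, and use this for both approximation algorithms.

\subsection{Exact parsing}
\begin{theorem}[Exact algorithm]
\label{thm:exact}
An optimal parse can be computed in $O(n^{k+1}\log^2n)$ time.
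\end{theorem}

\pf
Let $\sigma=(\sigma_1,\sigma_2,\ldots)$ range over lists of at most $k$
offsets. Let $F(i,\sigma)$ be the least cost of a parse of $x_1^{i-1}$ that
leaves the cache $\sigma$. Define $G(i,\sigma)$ as the minimum of
$F(i,\sigma')$ over the lists $\sigma'$ that a move to the front turns
into $\sigma$, and of $g(\sigma_1)+F(i,\sigma'')$ over the lists
$\sigma''$ that a push turns into $\sigma$. There are at most $k$ lists
$\sigma'$, and the set of lists $\sigma''$ does not depend on $\sigma_1$.
So $G(i,\cdot)$ follows from $F(i,\cdot)$ in time $O(n^k)$. Moreover,
\[
 F(j,\sigma)=\min\Bigl\{F(j-1,\sigma)+b,\
       \min_i\,[G(i,\sigma)+a(j-i)]\Bigr\},
\]
where $i$ ranges over the interval of positions for which $x_i^{j-1}$ is a
valid match at offset $\sigma_1$. As $a$ takes $O(\log n)$ values on
$[1,n]$, this requires $O(\log n)$ range minima, each in time $O(\log n)$.
Backtracking gives the parse.
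\epf

\subsection{Closed blocks}
A \emph{block} is a sequence of consecutive tokens. It is \emph{closed} if
each of its repeat matches uses an entry pushed inside the block. The
validity and the cost of a closed block do not depend on how the preceding
text was parsed.

\begin{lemma}[Closing blocks]
\label{lem:close}
Divide a parse into blocks. All blocks can be closed by turning at most
$k$ repeat matches per block into new matches, at a cost of at most $B$
bits each. The first block needs no change.
\end{lemma}

\pf
An entry that is used in a block but was pushed earlier is cached when the
block begins, so there are at most $k$ such entries. Make the first use of
each a new match, and redirect its later uses in the block to the fresh
entry. Between consecutive uses of an entry within a block, the number of
other entries used is unchanged. All repeat matches therefore remain
valid.
\epf

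Both algorithms below find a shortest path on the positions
$1,\ldots,n+1$, whose edges are literals and closed blocks. An
\emph{interval edge} leads from one position to every position of an
interval at a common price. A segment tree relaxes it in time $O(\log n)$.

\subsection{One repeat offset}
With one entry, a new match and its repeats align two suffixes of $x$ with
few mismatches. The price depends on where these mismatches lie, so it is
not enough to find the longest alignment.

\begin{theorem}[Small loss per token]
\label{thm:one}
Let $k=1$, and let $1\le r\le\log n$ be an integer. In time
$n(\log n)^{O(r)}$ one can compute a parse of cost at most
\[
 \min_\pi\bigl\{C(\pi)+Bz(\pi)/r\bigr\}.
\]
\end{theorem}

\pf
Cut $\pi$ after every $r$ tokens and apply Lemma~\ref{lem:close}. This adds
at most $Bz(\pi)/r$ bits. The result consists of literals and
\emph{chains}, where a chain is a new match followed by fewer than $r$
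literals and repeat matches. It suffices to supply valid edges that cover
every chain at no more than its cost.

\emph{Patterns.} A pattern consists of an offset bound $d_0$ and at most
$r$ steps, each a literal or a length bound $\Lambda$. We allow only those
$d_0,\Lambda\le n$ that are largest among the arguments with the same
value of $g$ or $a$. There are $(\log n)^{O(r)}$ patterns. The price of a
pattern is $g(d_0)$ plus $b$ or $a(\Lambda)$ for each step.

Extend $x$ to the right by pairwise distinct new symbols. For positions
with $i-d_0\le j<i$, let $\mu_1<\mu_2<\cdots$ be the integers $p\ge0$ with
$x_{i+p}\ne x_{j+p}$. The \emph{reach} of $(i,j)$ is obtained from $p=0$ by
performing the steps. A literal replaces $p$ by $p+1$. A bound $\Lambda$
replaces $p$ by $\min\{p+\Lambda,\mu_h\}$, where $\mu_h$ is the first
mismatch at or after $p$.

Every prefix of $x_i^n$ no longer than the reach is coded by a closed block
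within the price of the pattern: truncate the steps, omit empty matches,
and make the first match new. Conversely, each step is nondecreasing in
$p$. By induction, a chain at $i$ with offset $i-j$ is no longer than the
reach for the pattern with the same field prices. We therefore need one
interval edge for each pattern and each $i$, given by the largest reach
over $j$.

\emph{Rectangles.} Fix a pattern. We maintain a partition of the pairs
$(i,j)$ into rectangles $I\times J$, each of size $|I|+|J|$. A function on
a rectangle is \emph{one-sided} if it depends only on $i$ or only on $j$.
Its values are stored with that side.

Given two one-sided functions, we can split the rectangle so that their
order ($<$, $=$, or $>$) is constant on each part, while the total size
grows by a factor $O(\log n)$. If both depend on the same side, split that
side. Otherwise divide their distinct values into a lower and an upper
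half. The two rectangles that pair different halves are decided. Recurse
on the other two until one value remains. Two such comparisons restrict
the initial rectangle $[1,n]^2$ to the pairs with $i-d_0\le j<i$.

Next we make $\mu_1,\ldots,\mu_r$ one-sided, one at a time. After $s$
stages, each rectangle stores a string $X_i$ for each $i\in I$ and a string
$Y_j$ for each $j\in J$. These are the suffixes at $i$ and $j$ with at most
$s$ substitutions. The invariant is that $X_i$ and $Y_j$ differ exactly at
$\mu_{s+1},\mu_{s+2},\ldots$ for every pair in the rectangle.

Sort the strings of a rectangle lexicographically and halve the sorted
list. Let $Z$ be the last string of the lower half. Treat the pairs within
a half recursively. The remaining pairs form two rectangles, on which
\[
 \mu_{s+1}=\operatorname{lcp}(X_i,Y_j)
 =\min\{\operatorname{lcp}(X_i,Z),\operatorname{lcp}(Y_j,Z)\}.
\]
Split by the order of these two one-sided terms, which makes $\mu_{s+1}$
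one-sided. On each side that attains the minimum, overwrite the symbol at
$\mu_{s+1}$ by the symbol of $Z$ there. Both strings now agree with $Z$ at
that position, so the invariant is restored. A stage multiplies the total
size by $O(\log^2n)$, and comparing two strings takes $O(r)$ lcp queries.

Finally perform the steps, keeping the index $h$ constant on each
rectangle. The current $p$ is a constant or some $\mu_s$ plus a constant,
so it is one-sided. Each step needs one comparison with $\mu_h$, and
$h\le r$ whenever a step begins. At the end the reach is one-sided on
rectangles of total size $n(\log n)^{O(r)}$. Scanning them gives its
maximum, and a maximizing $j$, for every $i$.
\epf

A constant $r$ gives a loss of $\gamma\log n$ bits per token in time
$\tO(n)$, for any fixed $\gamma>0$. Taking $r$ to be a small multiple of
$\delta\log n/\log\log n$ gives a loss of $O(\delta^{-1}\log\log n)$ bits
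per token in time $O(n^{1+\delta})$.

\subsection{Any number of repeat offsets}
For larger $k$ we enumerate everything about a short block except its
offsets. The offsets can then be optimized one at a time.

\begin{theorem}[Constant ratio]
\label{thm:approx}
For every fixed $c>1$, one can compute in time $O(n^c)$ a parse of cost at
most
\[
 \Bigl(1+\frac{k+1}{c-1}+o(1)\Bigr)C^*(x).
\]
\end{theorem}

\pf
The \emph{skeleton} of a block records which tokens are literals, and for
each match its length and either its cache position or the word ``new.''
Its weight is the cost of the block without the terms $g(d)$. Skeletons of
equal weight form a prefix-free set, so by~\eqref{eq:kraft} at most $2^w$
have weight $w$. For an integer $T=O(\log n)$, enumerate the fewer than
$2^{T+1}$ skeletons of weight at most $T$, and keep the closed ones.

A closed skeleton determines, for each of its entries, the set of relative
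positions copied with that entry. Translate this set to begin at zero, and
call it $E$. When the entry is pushed at position $p$, an offset $d$ is
valid for all its uses exactly if $d<p$ and $x$ has the same contents on
$p+E$ and $p-d+E$. Different entries impose independent conditions, and
the smallest valid offset is cheapest. Sort all $p$ by the contents of
$p+E$, breaking ties by position. The smallest offset, if any exists, comes
from the predecessor of $p$. Since $E$ is a union of at most $T$ intervals,
a comparison takes $O(T)$ lcp queries.

We thus find the cheapest realization of every closed skeleton at every
position in time $\tO(n2^T)$. Add these blocks as edges. Also add all
literals, and the interval edges for single new matches given by the case
$r=1$ of the preceding proof.

Cut an optimal parse alternately into a maximal block of weight at most
$T$, possibly empty, and a single token. A block and the token after it
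weigh more than $T$, so there are at most $C^*(x)/T$ single tokens. Closing
such a token and the block after it costs at most $(k+1)B$ bits. The graph
therefore has a path of cost at most $(1+(k+1)B/T)C^*(x)$. Choose
$T=(c-1)\log n-\Theta(\log\log n)$ so that the time is $O(n^c)$.
\epf

\section{What Exact and Nearly Exact Parsing Require}
\label{sec:seth}
Subsection~\ref{sec:embed} states a theorem that turns a covering problem
on $k$ lists into a parsing problem. The next two subsections apply it
with different tests.

\subsection{The embedding theorem}
\label{sec:embed}
A \emph{test system} has queries $y\in\{1,\ldots,N\}$, nonempty lists
$A_1,\ldots,A_k$ of at most $N$ items each, and $m$ tests. A test is an
interval of columns. Each query \emph{marks} some of its columns, and each
item \emph{erases} some.

For $\tup\in A_1\times\cdots\times A_k$, let $c_\tau(y,\tup)$ be the least
cost of dividing test $\tau$ into literals, at $b$ bits each, and
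intervals, at $a(\ell)$ bits for length $\ell$. An interval must avoid the
columns marked by $y$ and, for at least one $j$, the columns erased by
$\alpha_j$. The system also specifies \emph{floors}
$0\le\varphi_\tau(y)\le\min_{\tup}c_\tau(y,\tup)$. The \emph{excess} of a
query is
\[
 e(y)\eqdef\min_{\tup}\sum_{\tau=1}^m
          \bigl[c_\tau(y,\tup)-\varphi_\tau(y)\bigr].
\]
One tuple must serve all tests, and this is what makes the excess hard to
compute.

\begin{theorem}[Embedding]
\label{thm:embed}
Fix a format, an integer $m$, and $0<\epsilon<1/4$. Put
$\eta\eqdef\epsilon/(60k)$, $S\eqdef\lceil N^\epsilon\rceil$, and
$n\eqdef NS\lceil\log N\rceil^2$. Suppose that $N$ is large, every test has
at most $N^\eta$ columns, and every floor is at most $\eta\log N$. In time
$\tO(n)$ one can compute four-letter strings $x,x^\circ$ of length $n$ and
a number $\Phi=O(N\log N)$ with the following properties.
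\begin{enumerate}
\item[(a)] The minimum costs satisfy
\[
 \sum_y\min\{e(y),\eta\log N\}-O(\log N)
 \le C^*(x)-C^*(x^\circ)-\Phi\le\sum_ye(y)+O(\log N).
\]
\item[(b)] Suppose that the lists have $O(N^{1-2\epsilon})$ items. Suppose
also that, uniformly in $y$, some tuple admits divisions of the tests with
$O(1)$ parts and total cost $\sum_\tau\varphi_\tau(y)+o(\log N)$. Then $x$
has a parse with $O(N)$ tokens and cost at most $\Phi+o(N\log N)$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in the appendix. The error in (a) is
$O(\log N)$ over all $N$ queries together. This precision lets us detect a
saving of a few bits on a few queries.

\subsection{The exact exponent}
\begin{theorem}[Optimality of the exponent $k+1$]
\label{thm:exact-lower}
Assume SETH. For every format with $k\ge1$ and every $\delta>0$, no
$O(n^{k+1-\delta})$-time algorithm computes $C^*(x)$ on four-letter
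strings.
\end{theorem}

\pf
Take an instance $Y,A_1,\ldots,A_k$ of $(k+1)$-OV with $M$ vectors per
list and dimension $O(\log M)$. Add to each $A_j$ one special vector, which
is zero on the old coordinates. Add a coordinate for each nonempty
$J\subseteq\{1,\ldots,k\}$. In it, all vectors of $Y$ have a one, the
special vector of $A_j$ has a one exactly if $j\in J$, and the other
vectors of $A_j$ have a one exactly if $j\notin J$. A choice that includes
a special vector now has exactly one common one. The other choices gain no
common one.

Repeat each vector of $Y$ exactly $\lceil\log M\rceil^2$ times to obtain
the $N$ queries. By~\eqref{eq:prices} there is a constant $\ell_0$ with
$e_0\eqdef b\ell_0-f(\ell_0)\ge1$. Represent a coordinate by a field of
$\ell_0$ columns, followed by one column that all queries mark. A query
marks the field if its coordinate is zero. An item erases the field if its
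coordinate is one. A marked field costs $b\ell_0$. An unmarked field costs
$f(\ell_0)$, plus $e_0$ if all $k$ items erase it.

Group the coordinates into $O(1)$ tests of at most $(\eta/b)\log N$ columns
each. Let $\varphi_\tau(y)$ be the cost of test $\tau$ without the
surcharges $e_0$. Then $e(y)=0$ if $y$ belongs to a solution, and
$e(y)=e_0$ otherwise. By Theorem~\ref{thm:embed}(a), the number
$C^*(x)-C^*(x^\circ)-\Phi$ is at least $e_0N-O(\log N)$ if there is no
solution, and at most $e_0N-\log^2M+O(\log N)$ if there is one.

Two calls to the algorithm thus decide the instance, with
$n=M^{1+\epsilon+o(1)}$. We may assume $\delta<1$. For small $\epsilon$,
independent of the dimension, the total time is $O(M^{k+1-\delta/2})$.
This contradicts SETH.
\epf

\subsection{Two or more repeat offsets}
The preceding tests make a difference of a few bits. With two entries, the
position at which a parse switches between them can carry $\Omega(\log n)$
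bits of information. This yields tests with few tokens and a large gap,
and shows that Theorem~\ref{thm:one} is special to $k=1$.

\begin{theorem}[Logarithmic loss per token]
\label{thm:two}
Assume SETH. For every format with $k\ge2$ and every $\delta>0$, there is
$\gamma>0$ such that no $O(n^{k-\delta})$-time algorithm always finds, on
four-letter strings, a parse of cost at most
\[
 \min_\pi\bigl\{(1+\gamma)C(\pi)+\gamma z(\pi)\log n\bigr\}.
\]
\end{theorem}

\pf
Take an instance $A_1,\ldots,A_k$ of $k$-OV with $M$ vectors per list, and
put $N\eqdef\lceil M^{1/(1-2\epsilon)}\rceil$. Queries mark nothing. Pad the
vectors with zeros and divide them into $O(1)$ chunks of
$\lfloor\eta(\log N)/(2k^2)\rfloor$ coordinates. Let $K$ be the number of
possible values of a chunk.

Each chunk has one test, built from nested intervals. An interval of level
$k-1$ has $K$ columns. For $1\le j<k$, an interval of level $j-1$ consists
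of three equally long parts: a left margin, a run of $K$ children of level
$j$, and a right margin. The test is one interval of level zero. Index
children by chunk values, so that an interval of level $k-1$ has an address
$(u_1,\ldots,u_{k-1})$.

For $j<k$, an item of $A_j$ with chunk value $u$ keeps every interval of
level $j-1$ except for its child $u$. An item of $A_k$ with value $u$ keeps
the intervals of level $k-1$ for which $u_1,\ldots,u_{k-1},u$ have no
common one. Items erase all columns that they do not keep.

The chunk values of a tuple select a chain
$I_0\supset I_1\supset\cdots\supset I_{k-1}$. Only $\alpha_j$ keeps the
margins of $I_{j-1}$, and it erases the interval $I_j$ between them. Only
$\alpha_k$ can keep $I_{k-1}$. Hence no part of a division meets two of
these $2k-1$ regions. The sum $\varphi$ of $f$ over their widths is
therefore a floor. The test has $(3K)^{k-1}K\le N^\eta$ columns, and
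$\varphi\le\eta\log N$ for large $N$.

If the $k$ chunk values have no common one, divide the test into $I_{k-1}$
and the two components of each $I_{j-1}\setminus I_j$. Each part is at most
three times as wide as its region. By~\eqref{eq:prices} and~\eqref{eq:f},
the cost is $\varphi+o(\log N)$. If there is a common one, all of
$I_{k-1}$ must be literals, and the cost is at least
$K\ge\varphi+\log N$.

So if a solution exists, Theorem~\ref{thm:embed}(b) gives a parse with
$O(N)$ tokens and cost at most $\Phi+o(N\log N)$. Otherwise, part (a) gives
$C^*(x)\ge\Phi+\eta N\log N-O(\log N)$. Since $\Phi=O(N\log N)$, the stated
guarantee separates the two cases when $\gamma$ is small.

To fix the constants, assume $\delta<1$ and choose $\epsilon$ so that
$n^{k-\delta}=O(M^{k-\delta/2})$. Then take the dimension constant that
SETH provides for $\delta/2$, and finally choose $\gamma$.
\epf

\section{What a Bound on the Running Time Costs}
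\label{sec:gap}
This section shows that the term of order $k/c$ in
Theorem~\ref{thm:approx} is necessary. We first describe a layout that the
appendix also uses.

\subsection{Frames and rows}
\label{sec:frames}
Divide the string into \emph{frames} of $S$ columns. Fix a binary
\emph{ruler} of length $S$ whose substrings of length
$\lambda\eqdef\lceil\log S\rceil$ are distinct, such as a prefix of a de
Bruijn sequence. A \emph{row} is a prefix of the ruler, of a common width
at most $S/2$, in which some symbols are replaced by the blank $*$ or the
mark $\#$. A frame is either entirely blank or a row followed by blanks.

An entry is \emph{aligned} if its offset is a multiple of $S$. Seen from a
given frame, an aligned entry \emph{faces} the frame from which it would
copy. Any $\lambda$ consecutive binary symbols determine their columns.
Hence only an aligned entry can copy $\lambda$ consecutive ruler symbols.

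\subsection{The lower bound}
\begin{theorem}[Time against ratio]
\label{thm:approx-lower}
Assume Gap-ETH. There is an absolute constant $\kappa>0$ such that, for
every format and every $c$ with $1\le c\le\kappa k$, no $O(n^c)$-time
algorithm approximates $C^*(x)$ within the factor $\kappa k/c$ on
three-letter strings.
\end{theorem}

\pf
Take a formula with $v$ clauses as in Section~\ref{sec:model}, and let
$v\to\infty$. Put $h\eqdef k-1$ and $\xi\eqdef\beta/(11+3D)$. By taking
$\kappa$ small, we may assume that $h/c$ exceeds any absolute constant we
need.

\emph{Construction.} Divide the clauses into $h$ groups of at most
$\lceil v/h\rceil$. Let $A_j$ list the assignments to the variables of
group $j$ that satisfy the group; if some list is empty, reject. Put
$w\eqdef\lceil v/h^2\rceil$. For each ordered pair $j\ne j'$, divide the
variables shared by the two groups into as few chunks of size at most $w$
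as possible, using one empty chunk if they share none. Each chunk is a
\emph{test} with \emph{owner} $j$ and \emph{partner} $j'$. There are at
most $h^2+3vD^2/w\le4D^2h^2$ tests. Put
\[
 n\eqdef2^{\lfloor\delta_0v/(2c)\rfloor},\quad
 S\eqdef2^{\lceil(\log n)/2\rceil},\quad
 N\eqdef2^{\lceil4v/h\rceil},\quad
 Q\eqdef2^{\lceil5v/(\xi h^2)\rceil}.
\]
Give the tests distinct primes $q_\tau\in[Q/2,Q]$. A positive integer below
$N$ is divisible by at most $\log N/\log(Q/2)\le\xi h$ of them.

A \emph{cell} has $Q$ columns. A \emph{place} consists of a margin cell and
$2^w$ further cells, which are indexed by assignments to a chunk. Each test
has $Q$ consecutive places, numbered from zero. A \emph{round} lists the
places of all tests, and a row consists of $k$ rounds. In every round, the
rows show ruler symbols on the following cells of test $\tau$, and are
blank elsewhere.
\begin{itemize}
\item Query row $y\in\{1,\ldots,N\}$ shows all of place $y\bmod q_\tau$,
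its \emph{target}.
\item The row of an item in the owner's list shows, in every place, all
cells except the one indexed by its assignment to the chunk.
\item The row of an item in the partner's list shows, in every place, only
the cell indexed by its assignment to the chunk.
\end{itemize}
The width of a row is $2^{O(v/h^2)}\le2^{v/(2h)}$, and there are
$O(2^{3v/h})$ item rows. Since $h/c$ is large, the rows fit in their frames
and $2NS\le n$. The string $x$ has the item rows first, then the query
rows, then blank frames. It is built in time $\tO(n)$.

\emph{Satisfiable formulas.} Code the item rows by literals, and each long
blank run by a literal and a match at offset one. Everything outside the
query frames then costs $o(N)$ bits. A satisfying assignment gives one item
per list. In each query frame, push $h$ entries that face these items and
one entry of offset one. These $k$ entries stay cached throughout the
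frame.

A target needs at most three matches, because the partner shows the cell
that the owner omits. Together with the blank run before it, it costs
$O(v/h^2)$ bits. A round thus costs $O(v)$ bits. The pushes and the final
blank run add $O(k\log n)=O(kv)$ bits per frame. By~\eqref{eq:prices} these
constants are absolute for large $v$. Hence $C^*(x)\le C_1kvN$ for an
absolute constant $C_1$.

\emph{Formulas far from satisfiable.} Fix a parse and one round of a query
row. Let $E$ be the set of aligned entries used by matches that overlap the
round. If some cell of a target is shown by no row that $E$ faces, then
every token covers fewer than $\lambda$ columns of this cell. At least
$Q/\lambda-1\ge k\log n$ tokens then start in the round.

Suppose instead that all target cells are shown. We claim that
$|E|>(1+\xi)h$. Assume not. Call a test \emph{lucky} if its target is shown
by a query row that $E$ faces. Two distinct query rows share at most
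$\xi h$ targets in a round, so at most $2\xi h^2$ tests are lucky.

If $E$ faces no item of $A_j$, the margin cells force all tests owned by
$j$ to be lucky. Each group owns at least $h-1$ tests, so this happens for
at most $4\xi h$ groups. As $|E|\le(1+\xi)h$, at most $5\xi h$ groups are
faced by two or more entries. All but $9\xi h$ groups are therefore faced
by exactly one entry, which selects an assignment for that group.

Two selected assignments agree on each of their common chunks that is not
lucky, since otherwise the cell omitted by the owner is not shown. Thus at
most $2\xi h^2w\le3\xi v$ variables receive conflicting values. Set these
and all unassigned variables arbitrarily. The number of violated clauses is
at most
\[
 9\xi h\lceil v/h\rceil+3D\xi v\le(10+3D)\xi v<\beta v,
\]
a contradiction.

At most $h+1$ members of $E$ were pushed before the round. So the round
contains at least $\xi h-1$ aligned pushes, each costing at least $\log S$.
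In both cases, the tokens starting in the round cost at least
$(\xi h/4)\log n$. Summing over all rounds gives
$C^*(x)\ge kN(\xi h/4)\log n$.

The two bounds on $C^*(x)$ differ by a factor $\Omega(k/c)$, with an
absolute constant. For small $\kappa$, the assumed algorithm would
distinguish them in time $\tO(n^c)=O(2^{\delta_0v})$, contrary to Gap-ETH.
\epf

For $c\ge2$, the ratio in Theorem~\ref{thm:approx} is at most
$1+4k/c+o(1)$. Under Gap-ETH, the best ratio in time $O(n^c)$ is therefore
$\Theta(1+k/c)$, with absolute constants.

\section{Match-Length-Dependent Windows}
\label{sec:windows}
Now require $d\le W(\ell)$ for every new match, where $W$ is nondecreasing.
Repeat matches are exempt, as in WZIP~\cite[Sec.~2]{WuCodecs}. The full
window \emph{starts at} $t$ if $W(\ell)\ge n$ for all $\ell\ge t$.

\begin{proposition}[Window schedules]
\label{prop:windows}
Theorem~\ref{thm:exact} holds for every such schedule.
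Theorems~\ref{thm:exact-lower}, \ref{thm:two}, and~\ref{thm:approx-lower}
hold if $t=O(\log n)$. For constant $t$, Theorems~\ref{thm:one}
and~\ref{thm:approx} hold when each match of the comparison parse is
charged $b(t-1)$ additional bits.
\end{proposition}

\pf
In the exact algorithm, keep the two minima that define $G$ separate. For a
push, intersect the range of lengths with the interval on which
$W(\ell)\ge\sigma_1$.

In the reductions, the lower estimates hold for all parses, restricted or
not. The new matches that we construct have length $n^{\Omega(1)}$, so they
remain admissible. The appendix also truncates one match when comparing
$x$ with $x^\circ$. If that match becomes shorter than $t$, replace it by
literals, at a cost of $O(\log n)$ bits.

For the last claim, run the algorithm without windows and with the length
price $a(\ell)+b(t-1)$. For each entry of the output, replace by literals
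all uses before its first use of length at least $t$, or all uses if there
is none. Make that first long use a new match. Between consecutive
remaining uses of an entry, no additional entry is used, so the parse is
valid. The surcharge pays for the literals.
\epf

\section{Conclusion}
For static logarithmic prices and uncapped lengths, the size of the offset
cache determines the complexity of minimum-bit parsing. Under SETH, the
exponent of exact parsing is $k+1$. Under Gap-ETH, time $O(n^c)$ with
$c\ge2$ yields a ratio of order $1+k/c$ and no better. One cached offset
admits a small loss per token in near-linear time, and under SETH two do
not.

Three questions remain. We do not know whether time $\tO(n)$ permits a
constant ratio, even for $k=1$. For $k\ge2$ and ratios close to one, our
bounds leave the exponent between $k$ and $k+1$. Finally, our SETH
reductions use matches of polynomial length, and the exact exponent under a
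constant length cap is not determined here.

\appendices
\section{Proof of the Embedding Theorem}
We write the items and then the queries as rows. The intended parse pushes
$k$ entries per query and keeps them through all tests. Guards between the
tests penalize every other use of the cache. The positions of their marks
are residues of the query number, chosen so that copying from an earlier
query saves less than its offset costs.

\subsection{Construction}
Add empty tests until $m\ge80k/\epsilon$, and put
\[
 \theta\eqdef\frac{\eta}{5m},\quad Q\eqdef\lceil N^\theta\rceil,\quad
 H\eqdef\lceil Q^{\epsilon/8}\rceil,\quad L\eqdef4Q(H+1),\quad
 R\eqdef\Bigl\lceil\frac{9k/\epsilon+2}{\theta}\Bigr\rceil.
\]
Use the frames and ruler of Subsection~\ref{sec:frames}. A row consists of
\emph{guards} $G_0,\ldots,G_m$, with test $\tau$ between $G_{\tau-1}$ and
$G_\tau$. A guard consists of a boundary column, $R$ \emph{combs} of each
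type $j\in\{1,\ldots,k\}$, and another boundary column. A comb has $2L$
columns, numbered from zero. It is assigned primes $p\in[H/2,H]$ and
$q,q'\in[Q/2,Q]$, and no prime is used twice in the row. For large $N$
these primes exist and the width is at most $S/2$.

Query row $y$ has $\#$ in the test columns that $y$ marks, in all boundary
columns, and at two \emph{teeth} in every comb, namely the columns
\begin{equation}
 2Q+4Q(y\bmod p)+(y\bmod q),\qquad
 L+2Q+4Q(y\bmod p)+(y\bmod q').
 \label{eq:teeth}
\end{equation}
It contains no blank. The row of an item of $A_j$ has blanks in the test
columns that the item erases, and in column $L$ of every comb whose type is
not $j$. It contains no $\#$.

The query rows fill the last $N$ frames in order. Since $g$ takes
$O(\log n)$ values, it has a constant value $P$ on an interval
$\mathcal J\subseteq[n/3,2n/3]$ of length at least $(2k+3)NS$. Note that
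$\log N\le P\le3\log N$. Put the item rows in every second frame of one
stretch, placed so that all distances from a query frame to an item frame
lie in $\mathcal J$. All other frames are blank. This defines $x$. The
string $x^\circ$ is $x$ with the query frames blanked.

Call the boundary columns and teeth of the query rows \emph{fences}. They
cut each query frame into tests, \emph{pieces} inside the guards, and one
blank \emph{padding}. A piece has between $2Q$ and $2L$ columns. The piece
between the teeth of a comb is its \emph{inner piece}. Let $\Phi$ be the
sum of $NkP$, of $b$ for each fence, of $f$ applied to the length of each
piece and padding, and of all floors. A frame has $O(1)$ fences, so
$\Phi=O(N\log N)$. A table of $f$ up to $S$ takes time $O(S^2)$, so the
whole construction takes time $\tO(n)$.

\subsection{Upper bounds}
Truncate an optimal parse of $x^\circ$ at the first query frame. In frame
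$y$, take a tuple attaining $e(y)$ and use its optimal divisions of the
tests. Code fences as literals. Copy the inner pieces of type $j$ from the
row of $\alpha_j$, and the other pieces and the padding from the frame of
$\alpha_1$. Divide each as in the definition of $f$, longest part first.
Only $k$ entries are used in the frame, so each is pushed once. The query
frames cost $\Phi+\sum_ye(y)$, which proves the upper bound in (a).

For (b), use the given divisions of the tests and one match per piece and
padding. By~\eqref{eq:prices} and~\eqref{eq:f}, the query frames cost
$\Phi+o(N\log N)$. Code the stretch of item rows by $O(N^{1-\epsilon})$
literals, and the blank runs around it by $O(1)$ tokens.

\subsection{A basic inequality}
Fix an optimal parse of $x$, and let $C'$ be the cost of its part in the
query frames. A match entering that part from the left is truncated and
counted without its offset. The earlier part extends to a parse of
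$x^\circ$ with $O(\log N)$ more bits, so
$C^*(x)-C^*(x^\circ)\ge C'-O(\log N)$. We must bound $C'-\Phi$ from below.

A push is located where its token starts. The cache at the start of a guard
or frame means the cache after all tokens that start earlier. We
distinguish three kinds of entries.
\begin{itemize}
\item A \emph{library entry} is aligned and has its offset in $\mathcal J$.
It never copies a fence. It has \emph{type $j$ at row $y$} if it faces an
item of $A_j$ from that row. Without a type, it copies nothing of the row.
Since item frames alternate with blank frames, no entry has a type at two
consecutive rows.
\item A \emph{query entry} has offset $\Delta S$ with $1\le\Delta<N$. It
faces an earlier query row or a blank frame.
\item All other entries are \emph{stray}. They never copy $\lambda$
consecutive ruler symbols of a query row.
\end{itemize}
By~\eqref{eq:teeth}, a query entry can copy a tooth only if the prime $q$
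or $q'$ of that tooth divides $\Delta$. The product of these primes over a
row exceeds $N$. So no match copies a whole query row, and no match meets
two paddings.

Call a test of a query row \emph{intact} if, for some tuple $\tup$, every
match overlapping it uses a library entry facing a member of $\tup$.
Otherwise it is \emph{spoiled}. The tokens of an intact test lie inside it
and cost at least $c_\tau(y,\tup)$.

Cut all matches at the fences they copy. The \emph{price} of a piece,
padding, or intact test counts $b$ for each literal in it and $a(\ell)$ for
each fragment of length $\ell$ in it. A match that copies $r\ge1$ fences
has at most $r+1$ fragments in pieces and paddings. Its own length cost
pays for one of them, which we take to be the one in a padding if there is
one. The remaining fragments and the fences are paid for if we assign to
each copied fence a \emph{loss} of
\[
 b+a(2L)\ \text{ for a query entry},\qquad
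 b+a(\lambda)\ \text{ for a stray entry}.
\]
Every piece and padding has price at least $f$ of its length. Therefore
\begin{equation}
\begin{split}
 C'-\Phi\ge{}&\sum_{\rm pushes}g(d)-NkP
   +\sum_{\rm pieces}({\rm price}-f)\\
  &+\sum_{\rm intact}({\rm price}-\varphi)
   -\sum_{\rm spoiled}\varphi-\sum_{\rm fences}{\rm loss},
\end{split}
 \label{eq:basic}
\end{equation}
where all sums run over the query frames and have nonnegative terms. For
large $N$ we have $b+a(2L)\le(1+\epsilon/4)\log(Q/2)$. If a query entry
copies teeth with pairwise distinct primes, their total loss is thus at
most
\begin{equation}
 (1+\epsilon/4)\log\Delta\le
 \min\bigl\{2\log N,\ g(\Delta S)-(\epsilon/2)\log N\bigr\}.
 \label{eq:tooth}
\end{equation}

\subsection{Guards}
A guard is \emph{complete} if library entries of all $k$ types are used in
it.

\begin{lemma}[Penalty of an incomplete guard]
\label{lem:guard}
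If a guard is incomplete and no query entry is pushed in it, its pieces
contribute at least $\log N$ to~\eqref{eq:basic}.
\end{lemma}

\pf
Let type $j$ be missing. The query entries used in the guard are cached at
its start, so there are at most $k$. Each of their values $\Delta$ is
divisible by at most $9/(\epsilon\theta)$ of the primes $p$. Hence at least
$2/\theta$ combs of type $j$ have a prime $p$ that divides none of these
values.

Consider the inner piece of such a comb, of length $\ell$. No library entry
used in the guard can copy column $L$. By~\eqref{eq:teeth}, every query row
that is faced has a tooth inside the piece. Both this tooth and column $L$
have at least $Q$ columns of the piece on either side. Stray fragments are
shorter than $\lambda$. So every fragment misses at least $Q$ columns of
the piece.

If the piece has more than $\log^2N$ parts, its price exceeds $\log^2N$.
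Otherwise its two longest parts have lengths at least $\ell/\log^2N$ and
$Q/\log^2N$, and the price is at least $\log\ell+\log Q-4\log\log N$. In
both cases the price is at least $f(\ell)+\frac12\log Q$. Sum over the
combs.
\epf

A guard is \emph{quiet} if it is complete and no library entry is pushed in
it. At the start of a quiet guard, the cache consists of $k$ library
entries of distinct types. In particular, no query or stray entry survives
across this point.

An \emph{event} is a push of a library or query entry in a query frame, or
a guard as in Lemma~\ref{lem:guard}. Every guard that is not quiet contains
an event. A row is \emph{served} if more than half of its guards are quiet.
Row $y\ge2$ is \emph{settled} if rows $y-1$ and $y$ are both served.

For a settled row $y$, consider the $k$ entries cached at the start of its
first quiet guard. They have no type at row $y-1$, so they were pushed after
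the start of the last quiet guard of that row. Call these pushes
\emph{regular for $y$}. They lie in frames $y-1$ and $y$, and are different
for different $y$. All other events are \emph{spare}; let $X$ be their
number. An unserved row contains at least $m/2$ events, all spare. The
number $U$ of unsettled rows therefore satisfies
\begin{equation}
 U\le1+4X/m.
 \label{eq:U}
\end{equation}

\subsection{Accounting}
\emph{Teeth copied by query entries.} Suppose a query entry is cached at
the start of a settled row $y$. Its whole lifetime then lies between the
starts of the last quiet guard of row $y-1$ and the first quiet guard of
row $y$. Both rows are served, so some guard index is quiet in both.
Consequently the guards in which the entry is used have distinct indices,
and the teeth it copies have distinct primes.

For any other query entry, we bound separately the teeth copied in the frame
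where it is pushed and those copied in each later row. These later rows are
unsettled, and at most $k$ entries are carried into each.
By~\eqref{eq:tooth}, all tooth losses of query entries are covered by
$2kU\log N$ together with the costs of the query pushes. Each such push
retains a surplus of at least $(\epsilon/2)\log N$.

Every other spare event contributes at least $\log N$, through $P$ or
through Lemma~\ref{lem:guard}. The regular pushes contribute $(N-U)kP$. The
events, the term $-NkP$, and the tooth losses of query entries thus
contribute to~\eqref{eq:basic} at least
\begin{equation}
 (\epsilon X/2-5kU)\log N\ge(\epsilon/4)X\log N-O(\log N),
 \label{eq:events}
\end{equation}
by~\eqref{eq:U} and $m\ge80k/\epsilon$. It remains to account for the
tests, the stray pushes, and the other losses.

\emph{Clean rows.} Call row $y\ge2$ \emph{clean} if frames $y-1$ and $y$
contain no spare event. A clean row is settled, and all its guards are
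complete. Every entry used in it was pushed after the start of the last
quiet guard of row $y-1$, because the entries cached at that point copy
nothing of row $y$. So no query entry is used in the row. A library entry
used in it has a type at $y$, so its push is regular for $y$ and not for
$y\pm1$.

These $k$ regular entries are all used in $G_0$ and again in $G_m$, so they
fill the cache in between. All tests are therefore intact for one common
tuple, and they contribute at least $e(y)$. For the same reason, no fence
that directly follows a test is copied.

Every other fence is preceded by $Q$ symbols different from $\#$. A stray
entry that copies such a fence has offset greater than $Q$, and was pushed
in frame $y-1$ or $y$ at a cost of at least $\log Q$. The stray losses of a
row total $o(\log N)$. Half the cost of this push pays for them, and no
push is charged by more than two rows.

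\emph{Other rows.} At most $2X+1$ rows are not clean. In such a row, the
losses at boundary columns and the losses of stray entries total at most
\[
 2(m+1)\bigl(b+a(2L)\bigr)+o(\log N)\le\eta\log N.
\]
A test is intact if it contains no event and both adjacent guards are
quiet. Indeed, no library entry is then pushed between the starts of these
guards, so the same $k$ entries fill the cache throughout. Each event
therefore accounts for at most two spoiled tests.

A frame with $s$ spare events has at most $s+2k$ events. Its spoiled tests
and remaining losses contribute at least
\[
 -(2s+4k+1)\eta\log N\ge
 \min\{e(y),\eta\log N\}-(2s+4k+2)\eta\log N.
\]
Over all rows that are not clean, the subtracted terms sum to at most
\[
 \bigl(2X+(4k+2)(2X+1)\bigr)\eta\log N\le14k\eta X\log N+O(\log N).
\]
Since $14k\eta<\epsilon/4$, the surplus~\eqref{eq:events} covers this sum
up to $O(\log N)$. Hence
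\[
 C'-\Phi\ge\sum_y\min\{e(y),\eta\log N\}-O(\log N),
\]
which completes the proof of Theorem~\ref{thm:embed}.
\epf

\begin{thebibliography}{99}
\bibitem{LZ77} J. Ziv and A. Lempel, ``A universal algorithm for sequential
data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~3,
pp.~337--343, 1977.
\bibitem{FNV} P. Ferragina, I. Nitto, and R. Venturini, ``On the
bit-complexity of Lempel--Ziv compression,'' \emph{SIAM J. Comput.},
vol.~42, no.~4, pp.~1521--1541, 2013.
\bibitem{Wu} Y. Wu, ``Lempel--Ziv parsing with match-length-dependent
windows: Universality and limits,'' arXiv:2610.06530, 2026.
\bibitem{Zstd} Y. Collet and M. Kucherawy, ``Zstandard compression and the
`application/zstd' media type,'' RFC 8878, 2021.
\bibitem{LZMA} I. Pavlov, ``LZMA specification (draft version),'' 2015.
\bibitem{WuCodecs} Y. Wu, ``WZIP and WLZ4: LZ77 codecs with
match-length-dependent sliding windows,'' arXiv:2610.14079, 2026.
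\bibitem{Kos} D. Kosolobov, ``Relations between greedy and bit-optimal LZ77
encodings,'' in \emph{Proc. STACS}, 2018.
\bibitem{ZX0} E. Saukas, ``ZX0,'' data compressor and source code, 2021.
\bibitem{LZEnd} H. Bannai, M. Funakoshi, K. Kurita, Y. Nakashima, K. Seto,
and T. Uno, ``Optimal LZ-End parsing is hard,'' arXiv:2302.02586, 2023.
\bibitem{BLZ} F. Cicalese and F. Ugazio, ``On the complexity and
approximability of bounded access Lempel Ziv coding,'' arXiv:2403.15871,
2024.
\bibitem{CGL} R. Cole, L.-A. Gottlieb, and M. Lewenstein, ``Dictionary
matching and indexing with errors and don't cares,'' in \emph{Proc. STOC},
2004, pp.~91--100.
\bibitem{TAA} S. V. Thankachan, A. Apostolico, and S. Aluru, ``A provably
efficient algorithm for the $k$-mismatch average common substring
problem,'' \emph{J. Comput. Biol.}, vol.~23, no.~6, 2016.
\bibitem{CCI} P. Charalampopoulos \emph{et al.}, ``Linear-time algorithm
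for long LCF with $k$ mismatches,'' arXiv:1802.06369, 2018.
\bibitem{KRS} T. Kociumaka, J. Radoszewski, and T. Starikovskaya, ``Longest
common substring with approximately $k$ mismatches,'' \emph{Algorithmica},
vol.~81, 2019.
\bibitem{Wil} R. Williams, ``A new algorithm for optimal 2-constraint
satisfaction and its implications,'' \emph{Theor. Comput. Sci.}, vol.~348,
pp.~357--365, 2005.
\bibitem{ARW} A. Abboud, A. Rubinstein, and R. Williams, ``Distributed PCP
theorems for hardness of approximation in P,'' in \emph{Proc. FOCS}, 2017.
\bibitem{CCK} P. Chalermsook \emph{et al.}, ``From Gap-ETH to
FPT-inapproximability: Clique, dominating set, and more,'' in \emph{Proc.
FOCS}, 2017.
\bibitem{KM} Karthik C. S. and P. Manurangsi, ``On closest pair in
Euclidean metric: Monochromatic is as hard as bichromatic,'' in
\emph{Proc. ITCS}, 2019.
\bibitem{Gus} D. Gusfield, \emph{Algorithms on Strings, Trees, and
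Sequences}. Cambridge Univ. Press, 1997.
\bibitem{IP} R. Impagliazzo and R. Paturi, ``On the complexity of
$k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~2, pp.~367--375,
2001.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have
strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63,
no.~4, pp.~512--530, 2001.
\bibitem{VW} V. Vassilevska Williams, ``On some fine-grained questions in
algorithms and complexity,'' in \emph{Proc. ICM}, 2018.
\bibitem{Din} I. Dinur, ``Mildly exponential reduction from gap 3SAT to
polynomial-gap label-cover,'' ECCC Report TR16-128, 2016.
\bibitem{MR} P. Manurangsi and P. Raghavendra, ``A birthday repetition
theorem and complexity of approximating dense CSPs,'' in \emph{Proc.
ICALP}, 2017.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Optimization,
approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.},
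vol.~43, no.~3, pp.~425--440, 1991.
\end{thebibliography}
\end{document}
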